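\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{assumption}{\bfseries Assumption}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{example}{\bfseries Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lap}{\mathbb{L}}
\newcommand{\G}{\mathcal{G}}

\title{Consensus created by sampling in cooperative opinion dynamics on interdependent topics: Exact conditions on undirected networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the sign-coupled opinion dynamics of Ahn \emph{et al.} reaches consensus on an undirected network with symmetric, nonnegative and possibly indefinite coupling matrices. The answer in discrete time differs from the answer in continuous time. Under inverse-proportional feedback on a fixed network, continuous-time consensus from all initial states requires each topic to be connected by its direct couplings. With any constant step below an explicit bound, cross couplings count as well: each topic converges exponentially to its average over every component of the graph formed by both kinds of couplings. For variable steps $h_t$ below that bound with $\sum h_t=\infty$, the second criterion applies if $\sum h_t^2=\infty$ and the first applies otherwise. For arbitrarily switching couplings on $n$ agents with weighted degree at most $\Delta$, a constant step $h$ keeps the opinions bounded if $h\Delta\le 1/(2(n-1))$. This threshold is exact when there are at least $n$ topics. For smaller steps and nonzero weights bounded below, we obtain an exact consensus condition whenever each coupling pattern is kept for at least two rounds.
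\end{abstract}

\section{Introduction}
People seldom form their opinions on different topics independently, and several network models describe this interdependence. In \cite{Parsegov,Ye} the topics are linked by a logic matrix. In matrix-weighted consensus \cite{Trinh}, every edge carries its own matrix. The latter theory has been extended to discrete time \cite{Tran}, to switching networks \cite{Pan} and to asynchronous updates \cite{Rao}, in each case for definite or semidefinite weights. For scalar opinions, convergence under reciprocal switching interactions is known in great generality \cite{Moreau,Lorenz,HT}. In discrete time, those results require each agent to stay in the convex hull of the opinions it sees.

Ahn \emph{et al.} \cite{Ahn} (see also the journal version \cite{AhnJ}) proposed a model that falls outside both theories. Disagreement on one topic pushes two agents together on another, with a force that does not vanish as they meet. The coupling matrices may be indefinite, and a discrete update may overshoot however small the step is. Two graphs are attached to a topic $p$. The graph $\G_p$ contains the edges on which $p$ is coupled to itself, and the larger graph $\G_{p,con}$ contains those on which $p$ is coupled to any topic. For positive semidefinite couplings, consensus is characterized in \cite[Theorem~3]{Ahn} by the connectivity of $\G_{p,con}$. For general couplings, \cite[Theorem~4]{Ahn} gives the sufficient condition that every $\G_p$ be connected, and simulations show clusters when it fails. That paper leaves open an exact condition in the indefinite case. It also proposes two further problems: discrete time, and switching between semidefinite and indefinite couplings.

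In this paper, we address these three problems for undirected networks with symmetric nonnegative coupling matrices. Our main finding is that sampling changes which networks agree. Suppose that two agents disagree on topic $p$ and nearly agree on a coupled topic $q$. In continuous time they can settle on $q$, and the force on $p$ then disappears. In discrete time they keep overshooting each other on $q$, and this small disagreement slowly wears down the large one on $p$.

For the inverse-proportional feedback of \cite{Ahn}, the contributions are as follows.
\begin{itemize}
\item On a fixed network with steps $h_t$ below an explicit bound, the squared distance to the averages over the components of the graphs $\G_{p,con}$ decays like $\exp(-c\sum h_t^2)$ or faster (Theorem~\ref{thm:main}). Thus, if $\sum h_t^2=\infty$, connectivity of these graphs is necessary and sufficient for consensus, with no definiteness assumption.
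\item In continuous time, and for such steps with $\sum h_t=\infty$ and $\sum h_t^2<\infty$, consensus from almost every initial state holds if and only if every $\G_p$ is connected (Theorem~\ref{thm:ct}).
\item Under arbitrary switching with a constant step $h$ and weighted degree at most $\Delta$, opinions stay bounded if $h\Delta\le1/(2(n-1))$. Above this value, with at least $n$ topics, purely cooperative switching can drive them arbitrarily far apart (Theorem~\ref{thm:threshold}).
\item For a smaller explicit step, and nonzero weights bounded below, consensus under switching follows from a joint connectivity condition (Theorem~\ref{thm:switch}). The condition is exact if each coupling pattern is kept for at least two rounds.
\end{itemize}
We also derive consequences for proportional feedback, for sigmoid couplings and for weak antagonism.

The closest mechanism that we know of comes from optimization. Oscillations of a discrete gradient method can move its iterates along a set of minima on which the gradient flow is at rest \cite{Arora,JoszLai}. Josz \cite{JoszEuler} proved that slowly diminishing steps then select particular minima, locally and provided that a suitable discrete Lyapunov function is available; see also \cite{JoszNGD}. The role of a condition such as $\sum h_t^2=\infty$ appears in that work. Our sampled model is a subgradient method, and the task here is to construct a global Lyapunov function for every network, valid also for constant steps. The construction uses the Moreau envelope, as in \cite{DD}, and convex conjugation, as in \cite{Goebel}. The switching analysis borrows from chip-firing on a line \cite{Anderson}, whose generalizations are known to be confined by permutohedra \cite{Galashin}.

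Section~\ref{sec:model} sets up the model, and Section~\ref{sec:analysis} contains the results and their proofs. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\section{Modeling}\label{sec:model}
There are $n\ge2$ agents and $d$ topics. The opinion of agent $i$ on topic $p$ is $x_{i,p}$. We write $x_i\in\R^d$ for the opinions of agent $i$, $x^p\in\R^n$ for the opinions on topic $p$, and $x\in\R^{nd}$ for the whole state. The norm $\|\cdot\|$ is Euclidean.

For an undirected edge $e=(i,j)$ with $i<j$, let $b_e\in\R^n$ have entry $-1$ at $i$, entry $1$ at $j$, and zeros elsewhere. Set
\[
y_{e,p}(x)=b_e^Tx^p=x_{j,p}-x_{i,p},\qquad
s_{e,p}(x)=\begin{cases}1,&y_{e,p}(x)\ge0,\\-1,&y_{e,p}(x)<0,\end{cases}
\]
and $S_e(x)=\operatorname{diag}(s_{e,1}(x),\dots,s_{e,d}(x))$. The edge carries a coupling matrix $K^e=[k^e_{p,q}]$. Its diagonal entries are the \emph{direct} couplings, and the others are the \emph{cross} couplings.

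\begin{assumption}\label{as}
Every $K^e$ is symmetric and has nonnegative entries.
\end{assumption}

This assumption is in force unless stated otherwise. The inverse-proportional model of \cite{Ahn} is
\begin{equation}\label{eq:ct}
\dot x=-\Lap(x)x,\qquad \Lap(x)=\sum_e b_eb_e^T\otimes S_e(x)K^eS_e(x).
\end{equation}
Its sampled form, with rounds $t=0,1,\dots$ and steps $h_t>0$, is
\begin{equation}\label{eq:dt}
x(t+1)=x(t)-h_t\,\Lap(x(t))\,x(t).
\end{equation}
The part of $g=\Lap(x)x$ that belongs to topic $p$ is
\begin{equation}\label{eq:g}
g^p=\sum_e s_{e,p}w_{e,p}b_e,\qquad w_{e,p}=\sum_qk^e_{p,q}|y_{e,q}|.
\end{equation}
Thus the ends of $e$ attract each other on topic $p$ with force $w_{e,p}$. Solutions of \eqref{eq:ct} are understood in the sense of Filippov \cite{Filippov}. They satisfy $\dot x=-g$ almost everywhere, where $g$ is given by \eqref{eq:g} with some $s_{e,p}\in[-1,1]$ wherever $y_{e,p}=0$.

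\begin{definition}[after \cite{Ahn}]
The graph $\G_p$ on the agents consists of the edges with $k^e_{p,p}>0$. The network is all-topic coupled if every $\G_p$ is connected. The topic consensus graph $\G_{p,con}$ consists of the edges with $k^e_{p,q}>0$ for some $q$. A solution reaches consensus on topic $p$ if $x_{i,p}-x_{j,p}\to0$ for all $i,j$. It reaches complete consensus if this holds for every $p$.
\end{definition}

\begin{definition}
Given $x(0)$, let $\bar x_{i,p}$ be the average of $x_{j,p}(0)$ over the agents $j$ in the component of $\G_{p,con}$ that contains $i$.
\end{definition}

For a fixed network with at least one nonzero coupling, let $\kappa$ be the smallest positive entry of the matrices $K^e$, and put
\[
Q(x)=x^T\Lap(x)x=\sum_{e,p,q}k^e_{p,q}|y_{e,p}||y_{e,q}|,\qquad
\Lambda=\max_{\|x\|=1}Q(x),\qquad
\Delta=\max_{i,p}\sum_{e\ni i}\sum_qk^e_{p,q}.
\]
Then $\kappa\le\Lambda\le2\Delta$. For the first inequality, evaluate $Q$ at a unit vector supported on one agent and spread equally over the one or two topics of a coupling at that agent. For the second, use $2|y_{e,p}||y_{e,q}|\le y_{e,p}^2+y_{e,q}^2$ and $y_{e,p}^2\le2x_{i,p}^2+2x_{j,p}^2$.

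Since the entries of $K^e$ are nonnegative,
\begin{equation}\label{eq:dom}
|z^T\Lap(x)z|\le Q(z)\qquad\text{for all }x,z.
\end{equation}
In particular, $\|\Lap(x)\|\le\Lambda$.

\begin{remark}\label{rem:ties}
Our signs break ties by the labels of the agents. On a fixed network with $h_t<1/\Lambda$, each round applies one of finitely many invertible matrices. The initial states whose solutions ever meet a tie therefore lie in countably many hyperplanes. Any other convention for the sign of zero gives the same solution of \eqref{eq:dt} for almost every initial state.
\end{remark}

\section{Analysis}\label{sec:analysis}
The function $\|x\|^2$ used in \cite{Ahn} is not a Lyapunov function for \eqref{eq:dt}. Indeed,
\begin{equation}\label{eq:euclid}
\|x-hg\|^2=\|x\|^2-2hQ(x)+h^2\|g\|^2,
\end{equation}
and at a clustered state $Q(x)$ can vanish while $g\ne0$. We construct one replacement for fixed couplings and another for switching couplings.

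\subsection{Case of Fixed Couplings}
Put $\theta=\kappa/(\Lambda n^3d)$, so that $0<\theta\le1/8$. The first lemma shows that a short move removes a fixed fraction of $Q$.

\begin{lemma}\label{lem:round}
For every $x$ there is a $z$ with $\|x-z\|^2+Q(z)/\Lambda\le(1-\theta)Q(x)/\Lambda$.
\end{lemma}
\begin{proof}
Let $\eta=\sqrt{Q(x)/\kappa}$. If $k^e_{p,q}>0$, then $\min(|y_{e,p}|,|y_{e,q}|)\le\eta$.

Define $\hat x$ topic by topic. Sort the opinions, and replace each gap $a$ between consecutive opinions by $\max(a-\eta,0)$. The displacements lie in an interval of length at most $(n-1)\eta$, and we translate the new opinions so that this interval is centered at zero. Then
\[
\|x-\hat x\|^2\le nd\,(n\eta/2)^2=\frac{Q(x)}{4\theta\Lambda}.
\]
Moreover, $y_{e,p}(\hat x)=\mu_{e,p}y_{e,p}(x)$ with $\mu_{e,p}\in[0,1]$, and we can take $\mu_{e,p}=0$ whenever $|y_{e,p}(x)|\le\eta$.

Let $z=x+2\theta(\hat x-x)$. Passing from $x$ to $z$ multiplies $|y_{e,p}|$ by $1-2\theta+2\theta\mu_{e,p}\le1$. In every term of $Q$ with $k^e_{p,q}>0$, at least one of the two multipliers equals $1-2\theta$. Hence $Q(z)\le(1-2\theta)Q(x)$. Also $\|x-z\|^2\le\theta Q(x)/\Lambda$, and the two bounds give the claim.
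\end{proof}

Define
\begin{equation}\label{eq:V}
V(x)=\max_z\Big\{2z^Tx-\|z\|^2-\frac{Q(z)}{\Lambda}\Big\},\qquad
U(x)=V(x)-\frac\theta2\|x\|^2.
\end{equation}
The function $V$ is convex, being a maximum of affine functions. From $0\le Q(z)\le\Lambda\|z\|^2$ we obtain
\begin{equation}\label{eq:equiv}
\tfrac12\|x\|^2\le V(x)\le\|x\|^2,\qquad \tfrac14\|x\|^2\le U(x)\le\|x\|^2.
\end{equation}

\begin{lemma}\label{lem:V}
Let $g=\Lap(x)x$ and $0\le h\le1/\Lambda$. Then
\begin{align}
V(x-hg)&\le V(x)-\theta hQ(x),\label{eq:Vdec}\\
U(x-hg)&\le U(x)-\tfrac12\theta h^2\|g\|^2.\label{eq:Udec}
\end{align}
\end{lemma}
\begin{proof}
The matrix $M=I-\Lap(x)/\Lambda$ is positive semidefinite, and $Mx=x-g/\Lambda$. By \eqref{eq:dom}, $\|z\|^2+Q(z)/\Lambda\ge z^TMz$ for every $z$. Therefore
\[
V(Mx)\le\max_z\{2z^TMx-z^TMz\}=x^TMx=\|x\|^2-Q(x)/\Lambda.
\]
On the other hand, inserting the vector $z$ of Lemma~\ref{lem:round} in \eqref{eq:V} gives
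\[
V(x)\ge\|x\|^2-\|x-z\|^2-Q(z)/\Lambda\ge\|x\|^2-(1-\theta)Q(x)/\Lambda.
\]
This proves \eqref{eq:Vdec} for $h=1/\Lambda$. It is trivial for $h=0$, and it follows for intermediate $h$ by convexity of $V$. Subtracting $\theta/2$ times \eqref{eq:euclid} from \eqref{eq:Vdec} gives \eqref{eq:Udec}.
\end{proof}

The term $h^2\|g\|^2$, which increases the Euclidean norm, thus decreases $U$. It remains to show that the forces in \eqref{eq:g} cannot cancel.

\begin{lemma}\label{lem:cut}
Fix a state $x$ and a topic $p$. For any numbers $\omega_e\ge0$, the vector $\gamma=\sum_es_{e,p}(x)\omega_eb_e$ satisfies $\|\gamma\|\ge(2/\sqrt n)\max_e\omega_e$.
\end{lemma}
\begin{proof}
Rank the agents by their opinions on $p$, with the larger label ranked higher in a tie. Then $s_{e,p}b_e$ has entry $1$ at the higher end of $e$ and $-1$ at the lower end. Given $e$, let $I$ be the set of agents ranked at least as high as its higher end. The sum $\sum_{i\in I}\gamma_i$ is the total weight of the edges leaving $I$, so it is at least $\omega_e$. Since the entries of $\gamma$ sum to zero,
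\[
\omega_e\le\gamma^T\Big(\mathbf 1_I-\frac{|I|}{n}\mathbf 1\Big)\le\frac{\sqrt n}{2}\|\gamma\|.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Consider \eqref{eq:dt} on a fixed network satisfying Assumption~\ref{as}, with $0<h_t<1/\Lambda$. For every initial state,
\begin{equation}\label{eq:rate}
\|x(t)-\bar x\|^2\le4\exp\Big(-c\sum_{l<t}h_l^2\Big)\|x(0)-\bar x\|^2,\qquad c=\frac{2\kappa^3}{\Lambda n^7d^2}.
\end{equation}
Suppose in addition that $\sum_th_t^2=\infty$, as is the case for a constant step. Then $x(t)\to\bar x$. Consensus on topic $p$ is reached from every initial state if $\G_{p,con}$ is connected, and only from a null set of initial states otherwise.
\end{theorem}
\begin{proof}
We have $y_{e,p}(\bar x)=0$ unless row $p$ of $K^e$ is zero. Hence $\Lap(x-\bar x)=\Lap(x)$ and $\Lap(x)\bar x=0$ for all $x$, and we may assume that $\bar x=0$. By \eqref{eq:g}, the sum of $x^p$ over each component of $\G_{p,con}$ is conserved, so it is zero in every round.

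For such a state $x$, let $Y$ be the largest value of $|y_{e,q}|$ over all topics $q$ and edges $e$ of $\G_{q,con}$. Then $|x_{i,q}|\le(n-1)Y$ for all $i,q$, so $\|x\|^2\le n^3dY^2$. For a pair $(e,q)$ attaining $Y$, some $p$ has $k^e_{p,q}\ge\kappa$, and thus $w_{e,p}\ge\kappa Y$. Lemma~\ref{lem:cut} and \eqref{eq:equiv} give
\[
\|g\|^2\ge\frac{4\kappa^2Y^2}{n}\ge\frac{4\kappa^2}{n^4d}\|x\|^2\ge\frac{4\kappa^2}{n^4d}U(x).
\]
By \eqref{eq:Udec},
\begin{equation}\label{eq:contract}
U(x-hg)\le(1-ch^2)U(x).
\end{equation}
Iterating and using \eqref{eq:equiv} proves \eqref{eq:rate}. If $\G_{p,con}$ is disconnected, its component averages coincide only on a proper subspace of initial states.
\end{proof}

\subsection{Case of Continuous Time and Square-Summable Steps}
Let $Z=\{x:Q(x)=0\}$. The next lemma shows that, near a point of $Z$, only the second-order term of an update can increase the distance to that point.

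\begin{lemma}\label{lem:local}
For each $x^*\in Z$ there is an $r>0$ such that $(x-x^*)^Tg\ge0$ whenever $\|x-x^*\|\le r$. Here $g$ is given by \eqref{eq:g}, with arbitrary $s_{e,p}\in[-1,1]$ at ties.
\end{lemma}
\begin{proof}
Write $y^*=y(x^*)$, and choose $r$ so that $|y^*_{e,p}|\le2|y_{e,p}(x)|$ on the ball for all $e,p$. We have $x^Tg=Q(x)$ and
\[
(x^*)^Tg\le\sum_{e,p,q}k^e_{p,q}|y^*_{e,p}||y_{e,q}|.
\]
Since $Q(x^*)=0$, the terms with $p=q$ vanish. For $p\ne q$, at most one of the terms indexed by $(e,p,q)$ and $(e,q,p)$ is nonzero. That term is at most $2k^e_{p,q}|y_{e,p}||y_{e,q}|$, which is the contribution of these two indices to $Q(x)$. Hence $(x^*)^Tg\le Q(x)$.
\end{proof}

\begin{theorem}\label{thm:ct}
On a fixed network satisfying Assumption~\ref{as}, consider either \eqref{eq:ct}, or \eqref{eq:dt} with $0<h_t<1/\Lambda$, $\sum h_t=\infty$ and $\sum h_t^2<\infty$. Every solution converges to a point of $Z$. If the network is all-topic coupled, every solution reaches complete consensus. Otherwise, there is a set of initial states of positive measure from which no solution does.
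\end{theorem}
\begin{proof}
For \eqref{eq:ct}, the derivative of $\|x\|^2$ is $-2Q(x)$. For \eqref{eq:dt}, inequality \eqref{eq:Vdec} shows that $V$ is nonincreasing and that $\sum h_tQ(x(t))<\infty$. In both cases the solution is bounded and has a limit point $x^*\in Z$.

In the ball of Lemma~\ref{lem:local}, $\|x-x^*\|$ is nonincreasing along \eqref{eq:ct}. Along \eqref{eq:dt} we have, in that ball,
\begin{equation}\label{eq:fejer}
\|x(t+1)-x^*\|^2\le\|x(t)-x^*\|^2+Ch_t^2,\qquad C=\Lambda^2(\|x^*\|+r)^2.
\end{equation}
So, for any $\rho\le r$, a solution that is within $\rho/2$ of $x^*$ at a sufficiently late time stays within $\rho$ of it. This proves convergence. If the network is all-topic coupled, $Z$ consists of the consensus states.

Otherwise, let $I$ be a component of a disconnected $\G_p$. Let $x^*_{i,p}=1$ for $i\in I$, and let all other entries of $x^*$ be zero. Then $x^*\in Z$. Take $r$ so small that the closed ball contains no consensus state, and let $B$ be the concentric ball of radius $r/2$. Solutions of \eqref{eq:ct} that start in $B$ stay there, which settles the continuous case.

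For \eqref{eq:dt}, choose $t_0$ with $C\sum_{t\ge t_0}h_t^2\le r^2/2$. By \eqref{eq:fejer}, no solution with $x(t_0)\in B$ reaches complete consensus. We claim that each update is onto. Given $v$, the function $h_tQ(z)-\|z-v\|^2$ has a maximizer $x$, because $h_t\Lambda<1$. By \eqref{eq:dom}, $x$ also maximizes the smooth function $z\mapsto h_tz^T\Lap(x)z-\|z-v\|^2$. Its gradient vanishes at $x$, so $v=x-h_t\Lap(x)x$.

The map $x(0)\mapsto x(t_0)$ is therefore onto. It has finitely many linear pieces, so it takes null sets to null sets. Hence the preimage of $B$ has positive measure.
\end{proof}

\begin{remark}\label{rem:life}
Suppose that every $\G_{p,con}$ is connected but some $\G_p$ is not, and take a constant step $h<1/\Lambda$. By \eqref{eq:fejer}, solutions starting in the ball $B$ above stay within $r$ of the clustered state $x^*$ for all $t\le r^2/(2Ch^2)$. Here $B$, $r$ and $C$ do not depend on $h$. Thus the power $h^2$ in \eqref{eq:rate} is optimal. These clusters last for $\Theta(h^{-2})$ rounds, which is a time of order $1/h$.
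\end{remark}

\subsection{Case of Switching Couplings}
We now take a constant step $h$ and let the matrices $K^e(t)$ depend on the round. Any pair of agents may form an edge, and an absent edge has $K^e(t)=0$.

\begin{definition}
A schedule $(K^e(t))$ is $\Delta$-admissible if Assumption~\ref{as} holds in every round and $\sum_{e\ni i}\sum_qk^e_{p,q}(t)\le\Delta$ for all $i,p,t$.
\end{definition}

The average of each topic is conserved, and we subtract it, so that every $x^p$ has zero sum. For a vector $u\in\R^n$ with zero sum, and for a state $x$, define
\[
\nu(u)=\max_{0<|I|<n}\frac{\sum_{i\in I}u_i}{|I|(n-|I|)},\qquad \nu(x)=\max_p\nu(x^p).
\]
The number $n\nu(x)$ is the largest difference between the mean opinions of a group and of its complement. Let
\[
\Pi=\Big\{v\in\R^n:\ v_i=\sum_{l\ne i}\sigma_{il}\ \text{ for some }\sigma_{il}=-\sigma_{li}\in[-1,1]\Big\}.
\]
This polytope is a permutohedron. Its support function is $z\mapsto\sum_{i<j}|z_i-z_j|$, and any two entries of one of its points differ by at most $2(n-1)$.

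For $u$ with zero sum, $u\in\alpha\Pi$ if and only if $\nu(u)\le\alpha$. One direction follows by summing over $I$. For the other, $\nu(u)\le\alpha$ gives
\[
z^Tu=\int_{\R}\sum_{i:z_i>a}u_i\,da\le\alpha\sum_{i<j}|z_i-z_j|\qquad\text{for every }z.
\]
In particular, $\nu$ is a norm on the zero-sum vectors. Put $D_\alpha(u)=\frac12\operatorname{dist}(u,\alpha\Pi)^2$.

\begin{lemma}\label{lem:perm}
Let $u^+=u-\sum_es_e\omega_eb_e$, where $s_e\in\{-1,1\}$, $s_eb_e^Tu\ge0$ and $\omega_e\ge0$. Suppose that $\sum_{e\ni i}\omega_e\le\alpha$ for every $i$. Then
\[
D_\alpha(u)-D_\alpha(u^+)\ge\sum_e\omega_e\max\big(|b_e^Tu|-2n\alpha,\,0\big).
\]
\end{lemma}
\begin{proof}
We may assume that $\alpha>0$. Let $v$ be the projection of $u^+$ onto $\alpha\Pi$, and let $z=u^+-v=\nabla D_\alpha(u^+)$. Write $v_i=\alpha\sum_{l\ne i}\sigma_{il}$. Since $v$ maximizes $z^Tv$ over $\alpha\Pi$, we have $\sigma_{il}=1$ whenever $z_i>z_l$.

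Suppose that $z_i>z_j$. Every other index $l$ satisfies $z_l<z_i$ or $z_l>z_j$, so $\sigma_{il}\ge\sigma_{jl}$. Hence $v_i-v_j\ge2\alpha$ and $u_i^+-u_j^+>2\alpha$. No entry moves by more than $\alpha$, so $u_i>u_j$. It follows that $s_eb_e^Tz=|b_e^Tz|$ for every $e$. By convexity,
\[
D_\alpha(u)-D_\alpha(u^+)\ge z^T(u-u^+)=\sum_e\omega_e|b_e^Tz|.
\]
Finally, $|b_e^Tz|\ge|b_e^Tu^+|-2(n-1)\alpha\ge|b_e^Tu|-2n\alpha$.
\end{proof}

\begin{theorem}\label{thm:threshold}
Consider \eqref{eq:dt} with a constant step $h$.
\begin{enumerate}
\item[(i)] If $h\Delta\le1/(2(n-1))$, then $\nu(x(t))$ is nonincreasing for every $\Delta$-admissible schedule and every initial state.
\item[(ii)] If $h\Delta>1/(2(n-1))$ and $d\ge n$, then for almost every initial state there is a $\Delta$-admissible schedule, with one active edge per round, along which $\nu(x(t))$ is unbounded.
\end{enumerate}
\end{theorem}
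\begin{proof}
(i) Let $\alpha=\nu(x(t))$. Every $x^q(t)$ lies in $\alpha\Pi$, so $|y_{e,q}|\le2(n-1)\alpha$. Hence $\sum_{e\ni i}hw_{e,p}\le2(n-1)h\Delta\alpha\le\alpha$. Lemma~\ref{lem:perm} gives $D_\alpha(x^p(t+1))=0$ for every $p$, that is, $\nu(x(t+1))\le\alpha$.

(ii) Number the agents and the first $n$ topics modulo $n$, and put $\delta_i=|x_{i+1,i}-x_{i,i}|$. For almost every initial state, all $\delta_i$ are positive. Fix $\lambda$ with $1<\lambda<2(n-1)h\Delta$.

We prove the following claim. If all $\delta_i>a>0$, then for each $q$ a finite schedule makes $\delta_q>\lambda a$ while changing the topics other than $q$ arbitrarily little. Applying the claim for $q=1,\dots,n$ makes all $\delta_i>\lambda a$, and repeating this proves (ii).

Let $\alpha=h\Delta a$. For $i\ne q$, consider the ideal move
\begin{equation}\label{eq:move}
(x_{i,q},x_{i+1,q})\mapsto(m+\alpha,\,m-\alpha),\qquad m=\tfrac12(x_{i,q}+x_{i+1,q}),
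\end{equation}
which leaves all other entries unchanged. It can be realized with arbitrarily small error by using only the edge $e$ between $i$ and $i+1$, in two stages.

First, repeat a direct coupling on topic $q$ with weight $\min(\Delta,1/(4h))$. This makes $|y_{e,q}|$ as small as we wish, and it preserves $m$ and the order of the two opinions. Second, for one round, use only the cross coupling between topics $q$ and $i$, with weight $\alpha/(h\delta_i)<\Delta$. The two opinions on $q$ move by $\alpha$ each and pass one another. Those on topic $i$ move by at most $h\Delta|y_{e,q}|$. If the resulting order on $q$ is opposite to that in \eqref{eq:move}, carry out both stages once more.

The ideal moves are continuous and preserve the strict inequalities $\delta_i>a$ for $i\ne q$. So every finite sequence of them can also be realized with arbitrarily small error.

Now set $u_l=x_{q+l,q}+2\alpha l$ for $l=1,\dots,n$. For $l<n$, the move \eqref{eq:move} with $i=q+l$ replaces $u_l$ and $u_{l+1}$ by their average. Repeated sweeps over $l=1,\dots,n-1$ are cyclic orthogonal projections onto the hyperplanes $u_l=u_{l+1}$, so they drive $u$ to a constant vector. In the limit,
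\[
x_{q+1,q}-x_{q,q}=2(n-1)\alpha>\lambda a.
\]
Finitely many sweeps therefore prove the claim.
\end{proof}

\begin{remark}
If all $K^e(t)$ are positive semidefinite, then $\|I-h\Lap\|\le1$ whenever $h\Delta\le1$, for every $n$. The factor $1/(2(n-1))$ is therefore due to the indefinite couplings.
\end{remark}

A cross coupling acts in two rounds: the first creates an overshoot, and the second uses it. This suggests the following notion of joint connectivity.

\begin{definition}
Round $t$ is lasting if $k^e_{p,q}(t)>0$ implies $k^e_{p,q}(t+1)>0$ for all $e,p,q$. The graph $\G_p^\infty$ consists of the edges $e$ for which row $p$ of $K^e(t)$ is nonzero in infinitely many lasting rounds.
\end{definition}

\begin{theorem}\label{thm:switch}
Consider \eqref{eq:dt} with a $\Delta$-admissible schedule whose nonzero entries are at least $\kappa$, where $0<\kappa\le\Delta$, and with a constant step $h<\kappa/(8n^3\Delta^2)$. If every $\G_p^\infty$ is connected, then every solution reaches complete consensus at the initial average. If each zero pattern of the family $(K^e(t))_e$ is kept for at least two consecutive rounds, this condition is also necessary for complete consensus from all initial states and initial rounds.
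\end{theorem}
\begin{proof}
Since $h\Delta<1/(8n^3)$, Theorem~\ref{thm:threshold}(i) shows that $\nu(x(t))$ decreases to a limit. Suppose that the limit is positive, and scale the solution so that it equals $1$. Discard finitely many rounds, so that $1\le\nu(x(t))\le1+n^{-2}$ for all $t$. Then all differences are at most $4n$. With
\[
\alpha=4nh\Delta<\frac1{4n},
\]
we have $\sum_{e\ni i}hw_{e,p}\le\alpha$. In particular, a difference changes by at most $2\alpha$ per round.

\emph{Step 1: one gap stays open.} Some topic $p$ and some set $I$, of size $m$ say, attain the maximum defining $\nu(x(t))$ infinitely often. For a set $J$ write $T_J(t)=\sum_{i\in J}x_{i,p}(t)$. Suppose that $T_I(t)\ge m(n-m)$. For $i\in I$ and $j\notin I$,
\begin{equation}\label{eq:gap}
x_{i,p}-x_{j,p}=2T_I-T_{I\setminus\{i\}}-T_{I\cup\{j\}}
\ge2m(n-m)-(1+n^{-2})\big(2m(n-m)-2\big)>1.
\end{equation}
As $2\alpha<1$, every member of $I$ was already above every nonmember in round $t-1$. So $T_I(t-1)\ge T_I(t)\ge m(n-m)$. Backward induction from arbitrarily late rounds shows that \eqref{eq:gap} holds in every round.

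\emph{Step 2: differences coupled to a large difference vanish.} Apply Lemma~\ref{lem:perm} to each topic $r$, with $\omega_e=hw_{e,r}$, and sum over the rounds. The left-hand sides telescope, so
\[
w_{e,r}(t)\max\big(|y_{e,r}(t)|-2n\alpha,\,0\big)\to0.
\]
Since $w_{e,r}\ge\kappa|y_{e,q}|$ whenever $k^e_{r,q}>0$, there are numbers $\varepsilon_t\to0$ such that, for all $e,r,q$,
\begin{equation}\label{eq:small}
k^e_{r,q}(t)>0\ \text{ and }\ |y_{e,r}(t)|\ge3n\alpha\quad\Longrightarrow\quad|y_{e,q}(t)|\le\varepsilon_t.
\end{equation}

\emph{Step 3: the overshoot contradicts Step 2.} Some edge $e_0$ of $\G_p^\infty$ joins $I$ to its complement. For some topic $q$, we have $k^{e_0}_{p,q}(t)>0$ in infinitely many lasting rounds. In such a round $t$, let $E_t$ be the set of edges $e$ that have a topic $r$ with $k^e_{r,q}(t)>0$ and $|y_{e,r}(t)|\ge4n\alpha$. By \eqref{eq:gap}, $e_0\in E_t$ and $w_{e_0,q}(t)\ge\kappa$.

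Write $x^q(t)-x^q(t+1)=\gamma+\gamma'$, where $\gamma=h\sum_{e\in E_t}s_{e,q}w_{e,q}b_e$ and $\gamma'$ comes from the other edges. Each entry of $\gamma'$ has modulus at most $4n\alpha h\Delta=\alpha^2$. By Lemma~\ref{lem:cut} and the bound on $h$,
\[
\|\gamma\|\ge\frac{2h\kappa}{\sqrt n}>16n^{5/2}h^2\Delta^2=\sqrt n\,\alpha^2\ge\|\gamma'\|.
\]
Hence $\gamma^T(\gamma+\gamma')$ is bounded below by a positive constant independent of $t$.

For $e\in E_t$, the corresponding coupling is still present in round $t+1$, and $|y_{e,r}(t+1)|\ge4n\alpha-2\alpha\ge3n\alpha$. So \eqref{eq:small} applies in both rounds, and
\[
\gamma^T(\gamma+\gamma')=h\sum_{e\in E_t}s_{e,q}w_{e,q}\big(y_{e,q}(t)-y_{e,q}(t+1)\big)\le n\alpha(\varepsilon_t+\varepsilon_{t+1})\to0.
\]
This contradiction proves that $\nu(x(t))\to0$.

For necessity, suppose that each pattern is kept for at least two rounds. Then $\G_p^\infty$ contains every edge on which topic $p$ is coupled infinitely often. If it is disconnected, the sums of $x^p$ over its components are conserved from some round on. A solution started in that round with unequal component averages does not reach consensus.
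\end{proof}

\begin{remark}
The theorem covers randomized gossip. Suppose that in each round one edge of a fixed network is activated, independently and with fixed positive probabilities. Almost surely, each edge is chosen twice in a row infinitely often, so $\G_p^\infty=\G_{p,con}$.
\end{remark}

\subsection{Other Feedback Laws}
Three variants of \eqref{eq:ct} are described in \cite{Ahn}. \emph{Proportional feedback} divides $k^e_{p,q}$ by $(c_1|y_{e,p}|+c_0)(c_1|y_{e,q}|+c_0)$ for $p\ne q$, and divides $k^e_{p,p}$ by $c_2y_{e,p}^2+c_1|y_{e,p}|+c_0$, with positive constants $c_0,c_1,c_2$. \emph{Sigmoid coupling} replaces $s_{e,p}$ by $\tanh(\beta y_{e,p}/2)$ with a large $\beta$. \emph{Anti-cooperative coupling} allows negative entries in $K^e$.

\begin{corollary}\label{cor:other}
Fix a network satisfying Assumption~\ref{as} in which every $\G_{p,con}$ is connected, and consider the sampled dynamics with a constant step $h$.
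\begin{enumerate}
\item[(i)] Under proportional feedback, for each bounded set of initial states there is an $h_0>0$ such that all solutions from that set reach complete consensus when $0<h<h_0$.
\item[(ii)] Under sigmoid coupling with $h\Delta<1/(2(n-1))$, the solution $x_\beta$ from almost every initial state satisfies
\[
\lim_{\beta\to\infty}\limsup_{t\to\infty}\|x_\beta(t)-\bar x\|=0.
\]
\item[(iii)] There is a $c'>0$, depending only on the network, with the following property. For $0<h<1/\Lambda$, all solutions of \eqref{eq:dt} still reach complete consensus after each $K^e$ is perturbed by a symmetric matrix with entries of either sign and modulus at most $c'h$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Along any solution, the modified weights form a schedule with a constant zero pattern. They have an upper bound independent of the state. For small $h$, Theorem~\ref{thm:threshold}(i) bounds all differences in terms of the initial set. The nonzero weights then have a positive lower bound independent of $h$, and Theorem~\ref{thm:switch} applies for small $h$.

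(ii) By Remark~\ref{rem:ties}, almost every solution $x$ of \eqref{eq:dt} avoids ties. For such a solution, induction gives $x_\beta(t)\to x(t)$ as $\beta\to\infty$ for each fixed $t$. Given $\varepsilon>0$, Theorem~\ref{thm:main} provides a round $t_1$ with $\nu(x(t_1))<\varepsilon$. Then $\nu(x_\beta(t_1))<\varepsilon$ for large $\beta$. The sigmoid law is the sign law with weights multiplied symmetrically by factors in $[0,1]$. By Theorem~\ref{thm:threshold}(i), $\nu(x_\beta(t))<\varepsilon$ for all $t\ge t_1$.

(iii) The perturbed system conserves averages, so take $\bar x=0$. The function $V$ is convex, even, positive definite and homogeneous of degree two, so $\sqrt V$ is a norm. With \eqref{eq:equiv}, this gives $|U(z)-U(z')|\le2(\|z\|+\|z'\|)\|z-z'\|$. Perturbations of modulus at most $\varepsilon\le1$ change an update by at most $2ndh\varepsilon\|x\|$. By \eqref{eq:contract}, each round multiplies $U$ by at most $1-ch^2+C'h\varepsilon$, where $C'$ depends only on the network. Take $c'=\min(\Lambda,c/(2C'))$.
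\end{proof}

\section{Examples}\label{sec:ex}
\begin{example}\label{ex:two}
Take two agents and two topics with $K=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, so that $\Lambda=2$. Write $y_1,y_2$ for the two differences. In continuous time, $y_1^2-y_2^2$ is conserved, so complete consensus fails for almost every initial state. The sampled system is the subgradient method for $2|y_1y_2|$, an elementary instance of the drift studied in \cite{JoszLai,JoszEuler}. Direct calculation gives
\[
y_1(t+1)^2-y_2(t+1)^2=(1-4h_t^2)\big(y_1(t)^2-y_2(t)^2\big).
\]
This displays the sum $\sum h_t^2$ of Theorem~\ref{thm:main}. It also shows that almost every solution diverges for a constant step with $h\Lambda>\sqrt2$. The step bound of that theorem therefore cannot be enlarged by more than a factor $\sqrt2$.
\end{example}

\begin{example}
Add an antagonistic direct coupling, so that $K=\left[\begin{smallmatrix}-\varepsilon&1\\1&0\end{smallmatrix}\right]$ with $\varepsilon>0$. In continuous time, the derivative of $y_1^2-y_2^2$ is $4\varepsilon y_1^2$. Every solution with $|y_1(0)|>|y_2(0)|$ thus diverges exponentially. By Corollary~\ref{cor:other}(iii), every sampled solution reaches complete consensus if $\varepsilon/c'\le h<1/2$.
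\end{example}

\begin{example}
Lasting rounds cannot be replaced by arbitrary rounds in Theorem~\ref{thm:switch}. Use the matrix of Example~\ref{ex:two} in isolated rounds, separated by stretches with only a direct coupling on topic $1$. Each isolated round changes $y_2$ by $2h|y_1|$ in modulus. If $y_2(0)\ne0$, long enough stretches make the sum of these changes less than $|y_2(0)|/2$. Both topics are coupled infinitely often, yet the agents do not reach consensus on topic $2$.
\end{example}

\begin{example}
One of the simulations in \cite{Ahn} has five agents and the edges $(1,2)$, $(1,3)$, $(2,3)$, $(3,4)$, $(4,5)$, with
\[
K^{(3,4)}=\begin{bmatrix}0&1&0\\1&0&1\\0&1&1\end{bmatrix},\qquad
K^e=\begin{bmatrix}1&1&0\\1&1&1\\0&1&1\end{bmatrix}\ \text{ on the other edges}.
\]
There, topic $1$ is seen to split into the clusters $\{1,2,3\}$ and $\{4,5\}$. The graph $\G_1$ is disconnected, so Theorem~\ref{thm:ct} confirms that clustering has positive measure for \eqref{eq:ct}. However, every $\G_{p,con}$ is connected, and $\Delta=8$. By Theorem~\ref{thm:main}, the sampled system \eqref{eq:dt} reaches complete consensus for every constant step $h<1/16$. For the initial opinions used in \cite{Ahn}, the common limit is $(3,\,3.2,\,3)^T$.
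\end{example}

\section{Conclusion}\label{sec:con}
For the cooperative sign-coupled model on a fixed undirected network, each of the two families of graphs in \cite{Ahn} gives an exact consensus criterion, whether or not the couplings are semidefinite. The graphs $\G_p$ govern continuous time. For steps below $1/\Lambda$ with divergent sum, they also govern the square-summable case, and the graphs $\G_{p,con}$ govern all remaining cases. With a constant step, disagreement within a component of $\G_{p,con}$ is therefore transient, although it can last for a time of order $1/h$. Under switching, the same overshoot can be harmful. With at least $n$ topics, it can produce unbounded disagreement exactly when $h\Delta>1/(2(n-1))$.

Several questions remain. The best universal bound on $h\Lambda$ for convergence on fixed networks lies between $1$ and $\sqrt2$, and we have not optimized the powers of $n$ in Theorems~\ref{thm:main} and~\ref{thm:switch}. For sigmoid couplings, we have shown only that the residual disagreement vanishes as the slope grows, and its size at a fixed slope is unknown. Finally, our proofs rely on equal and opposite forces at the two ends of an edge, so directed networks need a different argument.

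\begin{thebibliography}{99}

\bibitem{Parsegov} S.~E. Parsegov, A.~V. Proskurnikov, R.~Tempo, and N.~E. Friedkin, ``Novel multidimensional models of opinion dynamics in social networks,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~5, pp.~2270--2285, 2017.

\bibitem{Ye} M.~Ye, M.~H. Trinh, Y.-H. Lim, B.~D.~O. Anderson, and H.-S. Ahn, ``Continuous-time opinion dynamics on multiple interdependent topics,'' \emph{Automatica}, vol.~115, 2020; arXiv:1805.02836.

\bibitem{Trinh} M.~H. Trinh, C.~V. Nguyen, Y.-H. Lim, and H.-S. Ahn, ``Matrix-weighted consensus and its applications,'' \emph{Automatica}, vol.~89, pp.~415--419, 2018.

\bibitem{Tran} Q.~V. Tran, M.~H. Trinh, and H.-S. Ahn, ``Discrete-time matrix-weighted consensus,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~8, no.~4, 2021.

\bibitem{Pan} L.~Pan, H.~Shao, M.~Mesbahi, D.~Li, and Y.~Xi, ``Cluster consensus on matrix-weighted switching networks,'' arXiv:2107.09292, 2021.

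\bibitem{Rao} P.~R. Rao and P.~Vyavahare, ``Asynchronous vector consensus over matrix-weighted networks,'' arXiv:2412.15681, 2024.

\bibitem{Moreau} L.~Moreau, ``Stability of multiagent systems with time-dependent communication links,'' \emph{IEEE Trans. Autom. Control}, vol.~50, no.~2, pp.~169--182, 2005.

\bibitem{Lorenz} J.~Lorenz, ``A stabilization theorem for dynamics of continuous opinions,'' \emph{Physica A}, vol.~355, pp.~217--223, 2005.

\bibitem{HT} J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~1, pp.~214--218, 2013.

\bibitem{Ahn} H.-S. Ahn, Q.~V. Tran, M.~H. Trinh, K.~L. Moore, M.~Ye, and J.~Liu, ``Cooperative opinion dynamics on multiple interdependent topics: Modeling and analysis,'' arXiv:1807.04406, 2018.

\bibitem{AhnJ} H.-S. Ahn, Q.~V. Tran, M.~H. Trinh, M.~Ye, J.~Liu, and K.~L. Moore, ``Opinion dynamics with cross-coupling topics: Modeling and analysis,'' \emph{IEEE Trans. Comput. Social Syst.}, vol.~7, no.~3, 2020.

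\bibitem{Arora} S.~Arora, Z.~Li, and A.~Panigrahi, ``Understanding gradient descent on the edge of stability in deep learning,'' in \emph{Proc. Int. Conf. Machine Learning}, 2022.

\bibitem{JoszLai} C.~Josz and L.~Lai, ``Sufficient conditions for instability of the subgradient method with constant step size,'' arXiv:2211.14852, 2022.

\bibitem{JoszEuler} C.~Josz, ``Lyapunov stability of the Euler method,'' arXiv:2509.11415, 2025.

\bibitem{JoszNGD} C.~Josz, ``Implicit regularization of normalized gradient descent,'' arXiv:2602.08177, 2026.

\bibitem{DD} D.~Davis and D.~Drusvyatskiy, ``Stochastic model-based minimization of weakly convex functions,'' \emph{SIAM J. Optim.}, vol.~29, no.~1, pp.~207--239, 2019.

\bibitem{Goebel} R.~Goebel, A.~R. Teel, T.~Hu, and Z.~Lin, ``Conjugate convex Lyapunov functions for dual linear differential inclusions,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~4, pp.~661--666, 2006.

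\bibitem{Anderson} R.~Anderson, L.~Lov\'asz, P.~Shor, J.~Spencer, \'E.~Tardos, and S.~Winograd, ``Disks, balls, and walls: Analysis of a combinatorial game,'' \emph{Amer. Math. Monthly}, vol.~96, no.~6, pp.~481--493, 1989.

\bibitem{Galashin} P.~Galashin, S.~Hopkins, T.~McConville, and A.~Postnikov, ``Root system chip-firing I: Interval-firing,'' arXiv:1708.04850, 2017.

\bibitem{Filippov} A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\end{thebibliography}
\end{document}
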